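# The local optima of the total tardiness problem: how many there are and how good they are

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brucker, Hurink and Werner treated $1\|\sum T_i$ by local search on a set $\mathcal S_2$ of locally optimal sequences, and conjectured that this worked well in their tests because $\mathcal S_2$ was small. We determine the size of $\mathcal S_2$ in the worst case and for the standard random instances, in which processing times are uniform on $(0,1)$ and due dates are uniform on $(aP,bP)$, where $P$ is the total processing time and $b-a\le1$. For $0<a<b=1$, which covers their due date ranges, the conjecture holds: $|\mathcal S_2|$ is polylogarithmic in $n$, with an exponent that is bounded in probability. For $0<b<1$ it fails: with high probability $|\mathcal S_2|=(n!)^{\gamma+o(1)}$ for an explicit $\gamma>0$. If also $a>0$, almost all members of $\mathcal S_2$ miss the optimum by a constant factor. For $0<b<1$ and each fixed accuracy we give a strongly connected neighborhood on $\mathcal S_2$ of polynomial size whose local optima all achieve this accuracy with high probability.

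## 1. Introduction

In the problem $1\|\sum T_i$, $n$ jobs with processing times $p_j$ and due dates $d_j$ are sequenced on one machine. If $C_j$ is the completion time of job $j$ in a sequence $\pi$, the cost of $\pi$ is
$$f(\pi)=\sum_j\max\{0,C_j-d_j\}.$$
Computing the minimum $f^*$ is NP-hard [7], but possible in pseudopolynomial time [12].

Brucker, Hurink and Werner [3, 4] proposed to search such problems on two levels. A *primary* neighborhood, here the interchange of adjacent jobs, singles out a set $\mathcal S_2$ of local optima, and a *secondary* neighborhood moves within $\mathcal S_2$. This is an early form of iterated local search (see [14]).

For total tardiness they constructed a strongly connected secondary neighborhood and observed that a few iterations already gave good results. They conjectured that the reason is a small number of local optima, and asked for a study of this number [3, Section 5]. The question is basic for the approach, whose purpose is to replace the search space by a smaller and better one.

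We show first that the maximum of $|\mathcal S_2|$ over all instances is the Bell number $B_n$, up to a factor $e^{o(n)}$.

Our main result concerns the usual test instances [10, 15], taken with continuous data. The $p_j$ are uniform on $(0,1)$, $P=\sum_jp_j$, and $d_j=x_jP$, where the $x_j$ are uniform on $(a,b)$. All $p_j$ and $x_j$ are independent. The numbers $a,b$ are fixed, with $0<r:=b-a\le1$. For $n\to\infty$ we obtain the following complete classification.

| Due date range | Size of $\mathcal S_2$ |
|---|---|
| $b\le0$ or $b>1$ | $1$, with high probability |
| $0<a<b=1$ | $(\ln n)^{K_n}$, with $K_n$ bounded in probability |
| $a=0,\ b=1$ | $(n!)^{U_n}$, with $U_n$ asymptotically uniform on $[0,\frac14]$ |
| $0<b<1$ | $(n!)^{\gamma+o(1)}$, with high probability |

Here
$$\gamma=\frac{(1-b)\sqrt r}{2(1-r)}\quad\text{if }a\ge0,\qquad \gamma=\frac{\sqrt b}{2}\quad\text{if }a<0.\tag{1.1}$$

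The tests in [3] used $b=1$ and $a\in\{0.05,0.2\}$. Thus the conjecture is true for these ranges, but they lie exactly on the boundary of the region where it is true.

For $0<a<b<1$ the local optima are not only numerous: almost all of them are poor. We show that a suitable secondary neighborhood removes this defect.

The number of local optima of random instances has been studied for other problems, for example number partitioning [9]. For several graph problems it is NP-hard even to find two local optima [11]. For total tardiness, the leading heuristics have unbounded worst-case ratios [6], but we know of no earlier asymptotic result on $|\mathcal S_2|$. One ingredient of our proof is the known estimate $(n!)^{1/2+o(1)}$ for the number of linear extensions of a random two-dimensional order (see [2]). The main task is to decide how much of this freedom survives the conditions of local optimality.

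Section 2 treats arbitrary instances, Section 3 counts the local optima of random instances, and Section 4 deals with their quality.

## 2. The problem $1\|\sum T_i$

As in [3], we assume that the processing times are distinct and that the due dates are distinct. We write $p(J)=\sum_{j\in J}p_j$. A job is *on time* if $C_j\le d_j$ and *tardy* otherwise. It is *due* at time $T$ if $d_j\le T$.

### 2.1. Basic properties

We recall the definition of $\mathcal S_2$ from [3]. Write $i\to j$ if $p_i<p_j$ and $d_i<d_j$; this dominance rule goes back to Emmons [8]. The terms predecessor, successor, chain and antichain refer to this order.

For $d_i<d_j$, the relation $(i,j)_T$ holds if $p_i<p_j$ or $T+p_i\le d_j$. Otherwise $(j,i)_T$ holds.

A *partial solution* is a sequence of some of the jobs, starting at time $0$, such that

- every job is preceded by all its predecessors, and
- $(i,j)_T$ holds whenever $i$ starts at time $T$ and is directly followed by $j$.

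The set $\mathcal S_2$ consists of the partial solutions that contain all jobs. Its members are locally optimal under adjacent interchanges, with ties broken by $(i,j)_T$. We put $Z=|\mathcal S_2|$.

Let $\kappa_j(T)=\max\{d_j,T+p_j\}$ be the modified due date of Baker and Bertrand [1]. For $d_i<d_j$, the relation $(i,j)_T$ is equivalent to $\kappa_i(T)\le\kappa_j(T)$. Hence $(i,j)_T$ is the lexicographic order of the pairs $(\kappa_j(T),d_j)$. The first job of a set in this order is called its *best* job at time $T$.

A job is better than its successors at all times. Therefore the *greedy sequence*, which always appends the best unscheduled job, belongs to $\mathcal S_2$. It is the starting solution used in [3].

Finally, we define the *backlog*
$$L(t)=p(\{j\mid d_j\le t\})-t.$$

**Lemma 2.1.**

(a) *In a partial solution, $\max\{d_j,C_j\}$ is nondecreasing. In particular, the on-time jobs appear in order of their due dates, and all jobs before a tardy job $j$ are due at time $C_j$.*

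(b) *If $j$ directly follows $i$ in a partial solution and $p_j<p_i$, then $d_j\ge\max\{d_i,C_i\}$.*

(c) *If $j$ is tardy in $\pi\in\mathcal S_2$, then the jobs after $j$ that are due at time $C_j$ have total processing time $L(C_j)$. In particular, $L(C_j)\ge0$.*

(d) *Let $L(d_j)\le0$ for all jobs with $d_j<t$. Then the greedy sequence of any subset of the jobs begins with its jobs with $d_j<t$, and these are on time.*

**Proof.** Let $i$ start at $T$ and be directly followed by $j$. Then
$$\max\{d_i,C_i\}=\kappa_i(T)\le\kappa_j(T)\le\max\{d_j,C_j\},$$
which gives (a). If $p_j<p_i$, then $T+p_j<C_i$, so that $\kappa_j(T)=d_j$. This gives (b). Part (c) follows from (a).

For (d) we use induction. If $j$ is the unscheduled job of the subset with the smallest due date and $d_j<t$, then $T+p_j\le d_j+L(d_j)\le d_j$. Thus $\kappa_j(T)=d_j$, and $j$ is the best job. □

We call a tardy job *inner* if $C_j\le d_{\max}$. Essentially, only these jobs offer choices.

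**Lemma 2.2.** *Let $w\ge1$. Assume that no initial segment is directly followed, in members of $\mathcal S_2$, by more than $w$ different inner jobs. Then at most $(n+1)4^nw^K$ members of $\mathcal S_2$ have at most $K$ inner jobs. Moreover, the jobs that can directly follow a given initial segment form an antichain.*

**Proof.** The on-time jobs appear in order of their due dates. The jobs with $C_j>d_{\max}$ form a final segment, which by Lemma 2.1(b) is sorted by processing times. Hence a sequence is determined by the set of on-time jobs, the set of their positions, the number of inner jobs, and the successive choices of the inner jobs. The last assertion holds because the next job has no unscheduled predecessor. □

### 2.2. The maximal number of local optima

Let $B_n$ be the number of partitions of an $n$-element set. It is known [5] that $\ln B_n=n(\ln n-\ln\ln n-1+o(1))$.

**Theorem 2.1.** *Every instance has $Z\le B_n$, and there are instances with $Z\ge B_ne^{-o(n)}$.*

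**Proof.** Cut $\pi\in\mathcal S_2$ into maximal runs of increasing processing times. By Lemma 2.1(a) and (b), the first jobs of the runs have increasing due dates. Thus the unordered partition into runs determines $\pi$.

For the lower bound let $\ell=\lceil\ln n\rceil$, $k=\lfloor n/(\ell+1)\rfloor$ and $\delta=1/(4n)$. Jobs $s=1,\dots,k$ have $p_s<\delta$ and $d_s=(s-1)\ell+\frac12$. The other jobs form an antichain, with processing times in $(1,1+\delta)$ and due dates in $(0,\frac14)$.

Distribute these other jobs over sets $J_1,\dots,J_k$, with $|J_s|=\ell$ for $s<k$. Consider the sequence $1,J_1,2,J_2,\dots,k,J_k$, where each $J_s$ is sorted by processing times. It respects $\to$. Job $s$ is processed within $[(s-1)\ell,(s-1)\ell+\frac14]$, so all adjacent pairs satisfy the required relation. Hence
$$Z\ge\frac{(k\ell)!}{(\ell!)^k}\ge\frac{k^{k\ell}}{(e\ell)^k}.$$
Since $k\ell=n-k-O(\ell)$ and $k=(1+o(1))n/\ln n$, the logarithm of the right side is $n(\ln n-\ln\ln n-1+o(1))$. □

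## 3. The number of local optima for random instances

We now use the random model of the introduction and identify job $j$ with the point $(x_j,p_j)\in[a,b]\times[0,1]$. Rectangles are axis-parallel subsets of this box. The abbreviation w.h.p. means "with probability tending to $1$".

### 3.1. Properties of random instances

Fix $\varepsilon\in(0,\frac12)$ and let $G=\ln^2n$. A job is *short* if $p_j<\varepsilon$ and *long* otherwise. A time interval $[z,z+4]$ is a *gate* if

- the short jobs with due dates in it have total processing time less than $1$, and
- each open subinterval of length $\varepsilon$ contains the due date of a short job.

**Lemma 3.1.** *The following statements hold w.h.p.*

(a) *$P=(\frac12+o(1))n$. Uniformly over all rectangles $[x,x']\times[p,p']$, the number of jobs in the rectangle and their total processing time are*
$$\Big(\frac{(x'-x)(p'-p)}r+o(1)\Big)n\quad\text{and}\quad\Big(\frac{(x'-x)(p'^2-p^2)}r+o(1)\Big)P.$$

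(b) *Every rectangle of area $\alpha r$ contains between $\alpha n/2-G$ and $2\alpha n+G$ jobs.*

(c) *For every integer $s\ge n^{1/4}$, no rectangle with at most $s$ jobs contains a chain or antichain of more than $4\sqrt s$ jobs.*

(d) *Every interval of length $G$ in $[aP,bP]$ contains a gate.*

**Proof.** Part (a) follows from the law of large numbers on a fine grid. For (b), apply the Chernoff bounds to the $O(n^4)$ rectangles of an $n\times n$ grid, and approximate any other rectangle from inside and outside.

In (c), the jobs in a rectangle are specified by an interval of due date ranks and an interval of processing time ranks. This gives at most $n^4$ possibilities. Given the number of these jobs, their relative order is a uniform random permutation. For $m=\lceil4\sqrt s\rceil$, it has a monotone subsequence of length $m$ with probability at most
$$2\binom sm\Big/m!\le2(e^2s/m^2)^m\le2^{1-m}.$$
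A union bound proves (c).

For (d), cut $[a,b]$ into cells of width $\varepsilon/(3n)$, and group them into blocks of $q=\lceil36/\varepsilon\rceil$ cells. Call a block good if each of its cells contains $x_j$ for exactly one short job $j$, and this job has $p_j<1/q$. If $n/3\le P\le n$, a good block yields a gate.

For a Poisson process with $n$ expected points, the blocks are good independently, each with a fixed positive probability. The probability that some $\lceil\ln^{3/2}n\rceil$ consecutive blocks all fail is therefore smaller than any power of $1/n$. Conditioning on exactly $n$ points costs only a factor $O(\sqrt n)$. □

### 3.2. The cases with few local optima

**Theorem 3.1.** *If $b\le0$ or $b>1$, then $Z=1$ w.h.p. If $0<a<b=1$, then:*

(a) *for each $\eta>0$ there is a $k$ such that $\Pr(Z\le(\ln n)^k)\ge1-\eta$ for all large $n$;*

(b) *for each $k$ we have $\liminf_n\Pr(Z\ge(\ln n)^k)>0$.*

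**Proof.** For $b\le0$, Lemma 2.1(b) forces increasing processing times. For $b>1$ we have $a>0$, and Lemma 3.1(a) gives $L<0$ on $(0,P]$. Then no job is tardy, and the order is that of the due dates.

Now let $0<a<b=1$, so that $r<1$. Number the jobs by decreasing due dates. The $p_i$ remain independent and uniform. By the usual representation of uniform order statistics,
$$P-d_i=\rho_n\Gamma_i,\qquad\rho_n=rP/\Gamma_{n+1},$$
where $\Gamma_1,\Gamma_2,\dots$ are the partial sums of independent exponential variables of mean $1$. Moreover, $\rho_n\to r/2$ in probability.

Fix $\rho\in(r/2,1/2)$. By the strong law of large numbers, for a large constant $K$ we have, with probability arbitrarily close to $1$,
$$\rho_n\le\rho\quad\text{and}\quad p_1+\dots+p_i>\rho\Gamma_{i+1}\ \text{ for all }i\ge K.$$
Let $0<t<d_K$, and let $i\ge K$ be the number of due dates above $t$. If $i=n$, then $L(t)=-t$. Otherwise
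$$L(t)=P-t-(p_1+\dots+p_i)\le\rho\Gamma_{i+1}-(p_1+\dots+p_i).$$
In both cases,
$$L(t)<0\quad\text{for }0<t<d_K.\tag{3.1}$$

(a) Choose integers $K$, $Y$, $K'$, in this order, such that with probability at least $1-\eta/2$ the following hold: (3.1) is true, $P-d_K\le Y-1$, and more than $2Y$ of the jobs $1,\dots,K'$ are longer than $\frac12$.

For $\pi\in\mathcal S_2$, let $F$ be the final segment that begins with the first tardy job; it is empty if no job is tardy. By Lemma 2.1(a), $F$ determines $\pi$. By Lemma 2.1(c) and (3.1), $p(F)\le Y$.

Since $F$ is closed under successors, it contains no job $j>K'$ with $p_j\le\frac12$. Hence $|F|\le m:=K'+2Y$, and each job of $F$ has fewer than $m$ successors.

The number of successors of job $i$ is uniform on $\{0,\dots,i-1\}$. So the number $Q$ of jobs with fewer than $m$ successors has expectation at most $m(1+\ln n)$. Now $Z\le(1+Q)^m$, and Markov's inequality gives (a) with $k=m+1$.

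(b) Let $m$ be a positive integer. The event $d_1<P-m$ has limiting probability $e^{-2m/r}$. Choose $K$ so large that this event and (3.1) hold together with probability bounded away from $0$.

The jobs without successors are the records of $p_1,p_2,\dots$. W.h.p. at least $\frac12\ln n$ of them have an index above $K$. Let $F$ be any set of $m$ such jobs. Sequence the other jobs greedily, and append $F$ in order of increasing processing times.

The last job $i$ before $F$ ends after $P-m>d_1$, so it is tardy. By Lemma 2.1(d) we have $i\le K$. Hence $i$ is shorter than all jobs of $F$, and the sequence belongs to $\mathcal S_2$. There are $\Omega(\ln^mn)$ choices of $F$, and $m$ is arbitrary. □

The secondary neighborhood of [3] is strongly connected. In the case $0<a<b=1$ it can therefore be searched completely by visiting a polylogarithmic number of solutions, with probability as close to $1$ as desired.

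### 3.3. A construction of many local optima

We assume that the statements of Lemma 3.1 hold and that $n$ is large. Fix $u\in[a,b]$ and $h\in(\varepsilon,1]$, and let
$$D=\{j\mid x_j\le u\text{ or }p_j\le h\},\qquad L_D(t)=p(\{j\in D\mid d_j\le t\})-t.$$
The set $D$ is closed under predecessors and contains all short jobs.

A partial solution consisting of jobs of $D$ is *open* if it is empty, or if its last job was, at its starting time, better than every job of $D$ that is still unscheduled. Appending the best unscheduled job of $D$ keeps a partial solution open.

A step that appends job $j$ at time $T$ is *free* if $\kappa_j(T)<T+\varepsilon$. Then $j$ is better than every long job, so we may change our mind about which long jobs come next. The role of the gates is to force free steps.

Let $\sigma$ be an open partial solution that ends at or after a time $t\ge aP$. Let $E$ be the set of unscheduled long jobs of $D$ with $d_j\le t$, and let $e(E)$ be the number of linear extensions of $\to$ on $E$. Put $M=\lceil G/\varepsilon\rceil+2$. For a linear extension $\lambda$ of $E$, the procedure *extend*$(\lambda)$ continues $\sigma$ as follows.

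1. **while** more than $M$ jobs of $E$ are unscheduled **do** Steps 2 and 3.
2. Let $H$ consist of the first $M$ unscheduled jobs of $\lambda$ and all unscheduled short jobs.
3. **repeat** append the best unscheduled job of $H$ **until** this step was free.

**Lemma 3.2.** *Assume that the jobs of $\sigma$, the jobs of $E$ and the short jobs together have total processing time at most $bP-G$. Then extend$(\lambda)$ ends with an open partial solution. If $|E|>M$, its last job was at its starting time better than all unscheduled jobs, and as $\lambda$ varies we obtain at least $e(E)/M^{|E|}$ results, none of which is an initial segment of another.*

**Proof.** The set $H$ contains all unscheduled predecessors of its members, so $\to$ is respected. Within Step 3 each job is better than the next one. A job appended in a free step is the best unscheduled short job and is better than all long jobs. Thus we always have a partial solution, and the claims about the last job hold.

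We show that Step 3 reaches a free step. Suppose it begins at time $T_0$ and makes no free step. Since $aP\le T_0\le bP-G$, there is a gate $[z,z+4]\subseteq[T_0,T_0+G]$. Fewer than $M$ long jobs can start in $[T_0,T_0+G]$. So throughout this interval $H$ contains an unscheduled long job, and this job is due.

A short job $j$ appended at a time $T\in[z,z+3]$ therefore satisfies
$$T+\varepsilon\le\kappa_j(T)=d_j\le T+1.$$
Its due date lies in the gate, so these jobs have total length less than $1$. Consequently a long job starts in $[z,z+2)$ and ends at a time $C<z+3$.

This long job is tardy. By Lemma 2.1(a), all jobs with due date above $C$ are still unscheduled. One of them is short and has its due date in $(C,C+\varepsilon)$. Hence the step at time $C$ is free, a contradiction.

It remains to count. Record the first $|E|-M$ long jobs that are appended. Each of them is, when appended, among the first $M$ unscheduled jobs of $\lambda$. Thus one record arises from at most $M^{|E|-M}M!\le M^{|E|}$ orders $\lambda$. Results with different records are not initial segments of each other. □

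We apply this procedure repeatedly. Let $k\ge n^{1/3}$ be an integer. Split the long jobs of $D$, in order of their due dates, into *groups* of $k$ jobs, ignoring a smaller remainder. Let $t_i$ be the largest due date in group $i$, and let $t_0=aP$. Group $i$ is *admissible* if

- $L_D(t)\ge2k$ for all $t\in[t_{i-1},t_i]$, and
- the short jobs and the jobs of $D$ with $d_j\le t_i+1$ together have total processing time at most $bP-G$.

**Lemma 3.3.** *Let $g$ be the number of indices $i$ for which the groups $i-2$, $i-1$ and $i$ are admissible. Then $\ln Z\ge(\frac12-o(1))\,gk\ln k$.*

**Proof.** We may assume $g\ge1$. Start with the empty sequence. For each admissible group $i$ in turn, up to the last of the $g$ indices, perform the following round.

(i) As long as the current time is less than $t_i$ or an unscheduled short job is due, append the best unscheduled job of $D$.

(ii) Apply *extend* with $t=t_i$.

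Part (i) appends a long job only if no unscheduled short job is due, and hence only at a time $T<t_i$. Since $L_D(t_i)>0$, some job of $D$ with due date at most $t_i$ is then unscheduled. So the appended job has $d_j\le\kappa_j(T)<t_i+1$. This shows that the assumption of Lemma 3.2 holds in every round.

If the groups $i-1$ and $i$ are both admissible, part (i) of round $i$ appends no long job at all. Indeed, suppose it did so at a time $T\in[t_{i-1},t_i)$. The unscheduled due jobs of $D$ would consist of at most $M$ jobs left by round $i-1$ and at most $k$ jobs of group $i$. But their total processing time is at least $L_D(T)\ge2k$, which is impossible.

Now let $i$ be one of the $g$ indices. By Lemma 3.1(b), $t_{i-2}+1\le t_{i-1}$. Hence no job of group $i$ is scheduled before part (ii) of round $i$. The set $E$ in this round consists of group $i$ and at most $M$ jobs with earlier due dates.

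The group is the union of the job sets of at most two rectangles. By Lemma 3.1(c), its partition into levels has at most $8\sqrt k$ antichains. Ordering each level arbitrarily, we get $e(E)\ge k!/(8\sqrt k)^k$. By Lemma 3.2, the round has at least
$$\frac{k!}{(8\sqrt k)^kM^{k+M}}=k^{(1/2-o(1))k}$$
outcomes, none of which is an initial segment of another. This holds whatever happened in earlier rounds.

After the last round, the last job was better than all unscheduled jobs, including those outside $D$. So each outcome can be completed greedily to a member of $\mathcal S_2$. □

### 3.4. The case $0<b<1$

For $a<0$ put $h=\sqrt b$. For $a\ge0$ put
$$h=\sqrt r,\qquad\xi=\frac a{1-r},\qquad y=b-\xi=\frac{r(1-b)}{1-r},$$
so that $\gamma=y/(2h)$. In this case Lemma 3.1(a) gives
$$L(xP)=\Big(\frac{1-r}r(x-\xi)+o(1)\Big)P\qquad(a\le x\le b).\tag{3.2}$$
Thus the machine falls behind at about time $\xi P$. The jobs with $p_j\le h$ become due at exactly the rate at which the machine can process them.

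**Theorem 3.2.** *If $0<b<1$, then $\ln Z/(n\ln n)$ converges in probability to the number $\gamma$ in (1.1).*

**Proof.** *Upper bound.* Let $I$ be the set of inner jobs of $\pi\in\mathcal S_2$. We claim that, uniformly in $\pi$,
$$p(I)/h\le(\gamma+o(1))n\quad\text{and}\quad|I|-p(I)/h\le(\gamma+o(1))n.\tag{3.3}$$

*Case 1: $a<0$.* The first inequality follows from $p(I)\le bP$. The left side of the second is at most $\sum_{p_j\le h}(1-p_j/h)=(h/2+o(1))n$.

*Case 2: $a\ge0$.* Let $j$ be tardy, with $C_j=cP$. By Lemma 2.1(c) and (3.2), $c\ge\xi-o(1)$. Hence $p(I)\le(y+o(1))P$, which is the first inequality.

Suppose in addition that $p_j\le h$. Every job before $j$ is due at time $C_j$ and is not a successor of $j$. Therefore
$$c\le\frac{x_j-a}r+\frac{(c-x_j)h^2}r+o(1)=c+\frac{1-r}r(x_j-\xi)+o(1),$$
and so $x_j\ge\xi-o(1)$. It follows that
$$\sum_{j\in I}\Big(1-\frac{p_j}h\Big)\le\sum_{x_j\ge\xi-o(1),\ p_j\le h}\Big(1-\frac{p_j}h\Big)=\Big(\frac y{2h}+o(1)\Big)n.$$

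This proves (3.3), and thus $|I|\le(2\gamma+o(1))n$. By Lemma 3.1(c), Lemma 2.2 applies with $w=4\sqrt n$. It gives $Z\le n^{(\gamma+o(1))n}$.

*Lower bound.* We apply Lemma 3.3 with the above $h$ and with $k=\lfloor n/\ln n\rfloor$. Fix a small $\delta>0$.

*Case 1: $a<0$.* Take $u=a$ and $\varepsilon^2<b\delta/r$. Then $L_D(xP)=(|a|(b-x)/r+o(1))P$ on $[a,b]$. The short jobs have total processing time $(\varepsilon^2+o(1))P$. Hence all groups with $t_i\le(b-\delta)P$ are admissible, and
$$gk\ge\big((h-\varepsilon)(r-\delta)/r-o(1)\big)n.$$

*Case 2: $a\ge0$.* Take $u=\xi+\delta$, and put $\beta=\delta(1-r)/r$ and $v=b-\beta-2\varepsilon^2$. Then $L_D(xP)=(\beta+o(1))P$ on $[u,b]$. Hence all groups with $[t_{i-1},t_i]\subseteq[uP,vP]$ are admissible, and
$$gk\ge\big((h-\varepsilon)(v-u)/r-o(1)\big)n.$$

In both cases the coefficient of $n$ tends to $2\gamma$ as $\delta,\varepsilon\to0$. □

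### 3.5. The case $a=0$, $b=1$

Here the backlog is of order $\sqrt n$. Let
$$X_n(x)=\frac{L(xP)}{\sqrt n}=\frac1{\sqrt n}\sum_jp_j(\mathbf 1[x_j\le x]-x).$$
We use two classical facts. First, by Donsker's theorem for empirical processes [16], $X_n$ converges weakly in the supremum norm to $1/\sqrt3$ times a standard Brownian bridge. In particular, it is asymptotically equicontinuous. Second, the time that a Brownian bridge spends above $0$ is uniform on $[0,1]$ (Lévy [13]).

**Theorem 3.3.** *If $a=0$ and $b=1$, then $\ln Z/(n\ln n)$ converges in distribution to the uniform distribution on $[0,\frac14]$.*

**Proof.** Let $\theta_n(z)$ be the measure of $\{x\in[0,1]\mid X_n(x)>z\}$, and let $\Lambda=\sqrt n\ln n$. Fix $\eta>0$. There is an integer $m$ such that, with probability at least $1-\eta-o(1)$, we have $L\le\Lambda$ on $[0,P]$ and $X_n$ varies by less than $\eta$ on every interval of length $2/m$. Assume this and Lemma 3.1, and cut $[0,1]$ into $m$ equal intervals. We show that, for large $n$,
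$$\tfrac14\theta_n(2\eta)-\eta\le\frac{\ln Z}{n\ln n}\le\tfrac14\theta_n(-\eta)+\eta.\tag{3.4}$$

*Upper bound.* Let $j$ be tardy in some $\pi\in\mathcal S_2$, with $C_j=cP$. The jobs in $(x_j,c]\times((1+p_j)/2,1]$ are successors of $j$, are due at time $C_j$, and are longer than $\frac12$. By Lemma 2.1(c) there are at most $2\Lambda$ of them. Lemma 3.1(b) yields
$$0<n(c-x_j)(1-p_j)\le9\Lambda.\tag{3.5}$$

Apart from the $o(n)$ jobs with $p_j>1-n^{-1/4}$, this implies $c-x_j<1/m$. As $X_n(c)\ge0$, we then have $X_n>-\eta$ on the whole interval that contains $x_j$. So $\pi$ has at most $(\theta_n(-\eta)+o(1))n$ tardy jobs.

Next consider an initial segment ending at time $T$, and let $c'=(T+1)/P$. By (3.5), every tardy job that can follow it satisfies $0<n(c'-x_j)(1-p_j)\le10\Lambda$. It therefore lies in one of the sets
$$[c'-20\Lambda2^i/n,\ c']\times[1-2^{-i},1],\qquad0\le i\le\lceil\log_2n\rceil.$$
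Each of these contains at most $41\Lambda$ jobs. By Lemma 3.1(c), an antichain in their union has at most $n^{1/4+o(1)}$ jobs. Lemma 2.2 with this value of $w$ gives the upper bound in (3.4).

*Lower bound.* Apply Lemma 3.3 with $h=1$ and $k=\lfloor\sqrt n/\ln n\rfloor$. At least $m\theta_n(2\eta)$ of the intervals contain a point with $X_n>2\eta$, and on these intervals $L(xP)>\eta\sqrt n\ge2k$. A group is admissible if $[t_{i-1}/P,t_i/P]$ lies in such an interval and below $1-2\varepsilon^2$. Hence
$$gk\ge\big((1-\varepsilon)\theta_n(2\eta)-2\varepsilon^2-o(1)\big)n.$$
Since $\ln k=(\frac12-o(1))\ln n$, a small $\varepsilon$ gives the lower bound in (3.4).

A Brownian bridge almost surely spends no time at a given level. Therefore $\theta_n(z)$ converges in distribution to the time that the limit process spends above $z$, and this time is almost surely continuous at $z=0$. Letting $\eta\to0$ in (3.4) completes the proof. □

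## 4. The quality of local optima

A large number of local optima would do no harm if most of them were nearly optimal. We show that this is not so, and then give a remedy.

### 4.1. The primary neighborhood

**Theorem 4.1.** *For $0<a<b<1$ there is a constant $c>0$ such that w.h.p. the inequality $f(\pi)\ge(1+c)f^*$ holds for the greedy sequence and for all but a fraction $n^{-cn}$ of the sequences $\pi\in\mathcal S_2$.*

**Proof.** We use $h,\xi,y$ from Section 3.4. Constants in $O(\cdot)$ depend only on $a$ and $b$. For a set $Q$ of jobs, let $\pi^Q$ sequence first the other jobs by due dates, and then $Q$ by processing times. In $\pi^Q$ the sum of $C_j-d_j$ over $Q$ is
$$\Phi(Q)=\sum_{j\in Q}(P-d_j)-\sum_{\{i,j\}\subseteq Q,\ i\ne j}\max\{p_i,p_j\}.$$
Let $R=\{j\mid x_j\ge\xi,\ p_j>h\}$. Then
$$p(R)=(1-b+o(1))P,\qquad|R|=(y(1-h)/r+o(1))n.$$

*Step 1: almost all local optima postpone little work that is due before $\xi P$.* Fix a small $\delta>0$. If the first tardy job of $\pi\in\mathcal S_2$ ends after $(\xi+\delta)P$, then $p(I)\le(y-\delta)P+1$. By (3.3), $|I|\le(2\gamma-\delta/(2h)+o(1))n$. By Lemma 2.2 and Theorem 3.2, such sequences form a fraction at most $n^{-\delta n/5}$ of $\mathcal S_2$.

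For all other $\pi\in\mathcal S_2$, apply Lemma 2.1(c) and (3.2) to the first tardy job, which ends between $(\xi-o(1))P$ and $(\xi+\delta)P$. We obtain
$$p(\{j\mid j\text{ is tardy and }x_j<\xi\})=O(\delta P).\tag{4.1}$$
By Lemma 2.1(d), the greedy sequence satisfies (4.1) as well.

*Step 2: (4.1) implies $f(\pi)\ge\Phi(R)-O(\delta n^2)$.* Say that $j$ *waits* at time $t$ if $d_j\le t<C_j$. The total tardiness is the integral of the number of waiting jobs.

For $\xi P\le t\le P$, let $R(t)$ be the set of jobs of $R$ that wait at time $t$ in $\pi^R$. It consists of the longest jobs among those with $\xi P\le d_j\le t$, and $p(R(t))=L(t)+o(P)$.

In $\pi$, the waiting jobs have total processing time at least $L(t)$. By (4.1), those with $x_j\ge\xi$ account for at least $L(t)-O(\delta P)$. As all jobs of $R(t)$ are longer than $h$, at least $|R(t)|-O(\delta n)$ jobs wait in $\pi$. Integration gives the claim.

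*Step 3: $f^*\le\Phi(R)-c_1n^2$ for a constant $c_1>0$.* For a small $\alpha>0$ let $\alpha'=\alpha(2h+\alpha)/(2-\alpha)$. Let $A$ and $B$ be the job sets of the rectangles
$$[\xi,\xi+\alpha]\times[h,h+\alpha]\quad\text{and}\quad[\xi-\alpha',\xi]\times[1-\alpha,1].$$
The second rectangle exists because $a>0$ implies $\xi>a$. We have $p(A)=p(B)+o(P)$ and $|B|=(h+O(\alpha))|A|$.

Put $Q=(R\setminus A)\cup B$. For every $x\in[a,b]$, the jobs outside $Q$ with $x_j\le x$ have total processing time at most $(x+o(1))P$. In $\pi^Q$ the jobs of $Q$ start at time $(b+o(1))P$. Hence $f(\pi^Q)=\Phi(Q)+o(n^2)$.

Pass from $R$ to $Q$ one job at a time. Removing a job of $A$ lowers $\Phi$ by
$$(1-\xi)P-p(R)+O(\alpha P)=(y+O(\alpha))P.$$
Since $1-\xi=y/r$, adding a job of $B$ raises $\Phi$ by
$$(1-\xi)P-|R|+O(\alpha P)=\big(y(2h-1)/h^2+O(\alpha)\big)P.$$
Together,
$$\Phi(Q)-\Phi(R)=-\big(y(1-h)/h+O(\alpha)\big)|A|P.$$
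For a small fixed $\alpha$ this proves Step 3.

Finally, choose $\delta$ so small that the error in Step 2 is at most $c_1n^2/2$. Since $f^*\le n^2$, the theorem follows. □

### 4.2. A secondary neighborhood

In this subsection the instance is arbitrary. We first need an operator that maps any sequence into $\mathcal S_2$ in polynomial time without increasing its cost. It uses the exchanges behind the decomposition theorems of Lawler [12] and of Potts and Van Wassenhove [15].

The procedure *repair* works on a segment of a sequence, initially the whole sequence. Let $q$ be the longest job of the segment, and let $C$ always denote its current completion time.

1. **while** a job $j$ after $q$ in the segment has $d_j\le\max\{d_q,C\}$ **do** interchange $j$ and $q$.
2. **while** a job $j$ before $q$ in the segment has $d_j>d_q$ and $d_j\ge C-p_j$ **do** move $j$ directly behind $q$.
3. Apply *repair* to the part before $q$ and to the part after $q$.

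**Lemma 4.1.** *The procedure repair transforms any sequence in $O(n^3)$ time into a member of $\mathcal S_2$ of no greater cost.*

**Proof.** No move delays a job other than $j$ and $q$. In Step 1, with $C_j$ taken before the move, the tardiness of $q$ grows by $(C_j-\max\{d_q,C\})^+$, and that of $j$ falls by at least this amount. In Step 2, the tardiness of $j$ grows by at most $(C-d_j)^+$. That of $q$ falls by $(C-\max\{d_q,C-p_j\})^+$, which is no less.

In each of the two loops $q$ moves in one direction only. So one call takes $O(n^2)$ time, and there are $n$ calls on nonempty segments.

After Step 2, every job $j$ of the segment after $q$ has $d_j>d_q$ and $d_j\ge C$. Every job $i$ before $q$ has $d_i<d_q$ or $d_i<C-p_i$. Hence no relation $\to$ leads from the later part to $q$ or to the earlier part, and $q$ has no successor in the segment. The same inequalities show that $q$ satisfies the required relation with both adjacent jobs, however the two parts are ordered. The lemma follows by induction. □

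For $1\le k\le n$, a *$k$-kick* removes at most $k$ jobs from a sequence and reinserts them at arbitrary positions. Let $\mathcal N_2^k(\pi)$ consist of the secondary neighbors of $\pi$ defined in [3] and of all sequences obtained from $\pi$ by a $k$-kick followed by *repair*. For fixed $k$ this neighborhood can be searched in polynomial time. It is strongly connected on $\mathcal S_2$, because the neighborhood of [3] is [3, Theorem 4.2].

**Theorem 4.2.** *Every local optimum $\pi$ with respect to $\mathcal N_2^k$ satisfies*
$$f(\pi)\le f^*+4n^2p_{\max}/\sqrt k.$$
*From any start in $\mathcal S_2$, at most $n$ moves to a best neighbor achieve this bound with $5$ in place of $4$.*

**Proof.** We use the familiar device of averaging over moves towards an optimal solution. Let $C_j$ and $C_j^*$ be the completion times in a given $\pi\in\mathcal S_2$ and in an optimal sequence.

Choose a set $J$ of $k$ jobs uniformly at random. Put $e_j=C_j^*$ for $j\in J$ and $e_j=C_j$ otherwise. Sorting the jobs by $e_j$ is a $k$-kick. In the resulting sequence $\pi'$, job $j$ ends no later than $e_j+\Delta(e_j)$, where
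$$\Delta(t)=\sum_{i\in J}p_i\big(\mathbf 1[C_i^*\le t]-\mathbf 1[C_i\le t]\big).$$

Fix $t\in[0,P]$. In either sequence the jobs completed by time $t$ have total processing time between $t-p_{\max}$ and $t$. So $\Delta(t)$ has mean at most $p_{\max}$. Its variance is at most $kp_{\max}^2$. Hence $\mathbb E\,\Delta(t)^+\le2\sqrt k\,p_{\max}$.

Since $\Delta(e_j)^+\le\Delta(C_j)^++\Delta(C_j^*)^+$, we obtain
$$\mathbb Ef(\pi')\le f(\pi)-\frac kn\big(f(\pi)-f^*\big)+4n\sqrt k\,p_{\max}.$$
By Lemma 4.1, some member of $\mathcal N_2^k(\pi)$ has at most this cost.

Thus, as long as $f(\pi)-f^*-4n^2p_{\max}/\sqrt k$ is positive, a move to a best neighbor multiplies it by at most $1-k/n$. Initially it is at most $n^2p_{\max}$, and $(1-k/n)^n\le1/\sqrt k$. Both assertions follow. □

**Corollary 4.1.** *For random instances with $0<b<1$, w.h.p. every local optimum $\pi$ with respect to $\mathcal N_2^k$ satisfies*
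$$f(\pi)\le\Big(1+\frac{80}{(1-b)^2\sqrt k}\Big)f^*.$$

**Proof.** In any sequence at least $(1-b)P/2$ jobs end after time $(1+b)P/2$. Hence $f^*\ge(1-b)^2P^2/4\ge(1-b)^2n^2/20$ w.h.p. □

## 5. Concluding remarks

We have determined how far the passage to local optima reduces the search space of $1\|\sum T_i$. For the due date ranges tested in [3], only polylogarithmically many sequences remain. As soon as $0<b<1$, a fixed power of $n!$ remains. If also $a>0$, a typical local optimum is poor, whereas the second level of Section 4.2 achieves any fixed accuracy.

The results on random instances are asymptotic and assume continuous data. They make no numerical claim about the integer instances of [3]. The guarantee of Theorem 4.2 comes from the added kicks, and it says nothing about the original secondary neighborhood or about the speed of simulated annealing. It remains open whether kicks of one fixed size already give asymptotically optimal solutions on random instances.
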